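\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tP}{\widetilde{\mathcal{P}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bQ}{\bar{\mathcal{Q}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Strategic Successive Refinement with Two Decoders:\\
A Short Proof, and a Correction at Zero Private Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder commits to a description of an i.i.d.\ source, sent over a common link to two decoders and over a private link to the first of them. Alphabets are finite, each player has its own distortion function, and the decoders break ties against the encoder. Bou Rouphael and Le Treust stated a single-letter formula for the encoder's optimal distortion. We give a short self-contained proof of the converse for all rates, and of achievability when the private rate is positive or both rates are zero. A penalty term removes the incentive constraints, after which a likelihood encoder is analyzed with Jensen's inequality and the law of large numbers. In the remaining case, where only the common rate is positive, we show that the formula can fail, and the same proof yields the correct one.
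\end{abstract}

\section{Introduction}

Communication between agents who disagree about the best action was modeled by Crawford and Sobel \cite{CS} without commitment, and by Kamenica and Gentzkow \cite{KG} with a sender who commits in advance. Akyol, Langbort and Ba\c{s}ar \cite{ALB} studied the second model under communication constraints for Gaussian sources. Le Treust and Tomala \cite{LT} solved it for finite alphabets, a noisy channel and one decoder. Bou Rouphael and Le Treust \cite{BL} then treated two decoders in the successive refinement network, and their Theorem~1 is our subject. Decoders whose costs depend on each other's actions are considered in \cite{BL2}, \cite{BL3}.

The achievability arguments of \cite{LT}, \cite{BL} and \cite{BL3} share one plan. The target distribution is moved into a dense set on which the decoders' behavior is stable. A joint typicality code is built. The decoders' posterior beliefs are then shown to be close in divergence to the target beliefs, and this is converted into a statement about their actions.

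In this paper we need no stable dense set, no typical sequences and no estimate of the actual posterior beliefs. We use a single fact about a best-responding decoder: it does at least as well as it would by applying a fixed rule to each letter of the codeword. Subtracting a large multiple of its excess distortion from the encoder's distortion gives a function that we can bound for \emph{all} decoding strategies. This reduction is the main point of the paper.

The tools are known. Penalizing the follower's objective is standard in Stackelberg optimization, see for instance \cite{LM}, \cite{MZ}. The likelihood encoder is that of Cuff \cite{Cuff} and of Song, Cuff and Poor \cite{SCP}. It rests on Wyner's soft covering lemma \cite{Wyner}, whose superposition form is in \cite{Cuff}. We prove the version we need by applying Jensen's inequality to the fidelity, in the manner of \cite{YAG}, \cite{Yassaee}. The zero-sum problem to which we reduce is close to the secrecy problem of Schieler and Cuff \cite{SC}, who also use a likelihood encoder. They showed in \cite{SC0} that very little key hides individual letters from an adversary, and the private message plays that role here. Our converse is the usual replacement of signals by recommended actions \cite{KG}.

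The proof also settles three points in \cite{BL}. First, the scheme there starts from $R_1>I(U;W_1|W_2)$, see \cite[eq.~(37)]{BL}, whereas the theorem constrains only the common rate $R_2$ and the sum $R_1+R_2$. We cover the whole constraint set when $R_1>0$. Second, the converse there uses auxiliary alphabets that grow with the blocklength, whereas ours have the stated sizes. Third, the stated formula is false in general for $R_1=0<R_2$ (Remark~\ref{rem:counter}), and Theorem~\ref{thm:zero} replaces it. Every rate pair is thus accounted for.

\subsection{Notations}

All alphabets are finite and logarithms are binary. The set of distributions on $\mathcal{X}$ is $\Delta(\mathcal{X})$. We abbreviate $M=(M_1,M_2)$, $W=(W_1,W_2)$ and $V=(V_1,V_2)$, and likewise for realizations. The index $T$ is uniform on $\{1,\dots,n\}$ and independent of all sequences and messages.

\section{System Model}

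We recall the model of \cite{BL}. The source $U^n$ has the product distribution $\cP_U^n$. After deleting unused symbols, $\cP_U$ has full support on $\cU$. Given rates $R_1,R_2\ge0$ and a blocklength $n\geq1$, put $N_i=2^{\lfloor nR_i\rfloor}$ and $\mathcal{M}_i=\{1,\dots,N_i\}$.

\begin{definition}
Strategies of the encoder and of the decoders $\cD_1$, $\cD_2$ are maps
\[
\sigma:\cU^n\to\Delta(\mathcal{M}_1\times\mathcal{M}_2),\qquad
\tau_1:\mathcal{M}_1\times\mathcal{M}_2\to\Delta(\cV_1^n),\qquad
\tau_2:\mathcal{M}_2\to\Delta(\cV_2^n).
\]
They give $(U^n,M,V_1^n,V_2^n)$ the distribution
\begin{equation}\label{eq:law}
\cP_U^n(u^n)\,\sigma(m|u^n)\,\tau_1(v_1^n|m)\,\tau_2(v_2^n|m_2).
\end{equation}
\end{definition}

\begin{definition}
Fix functions $d_e:\cU\times\cV_1\times\cV_2\to\mathbb{R}$ and $d_i:\cU\times\cV_i\to\mathbb{R}$, $i\in\{1,2\}$. The long-run distortions are
\[
d_e^n(\sigma,\tau_1,\tau_2)=\E\big[d_e(U_T,V_T)\big],\qquad
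d_i^n(\sigma,\tau_i)=\E\big[d_i(U_T,V_{i,T})\big].
\]
Let $BR_i(\sigma)$ be the set of minimizers of $d_i^n(\sigma,\cdot)$. The distortion that the encoder can guarantee is
\[
D_e^n(R_1,R_2)=\inf_\sigma\ \max_{\tau_1\in BR_1(\sigma),\ \tau_2\in BR_2(\sigma)} d_e^n(\sigma,\tau_1,\tau_2).
\]
\end{definition}

\section{Main Result}

Throughout, $\cQ$ denotes a distribution of $(U,W_1,W_2)$ whose first marginal is $\cP_U$.

\begin{definition}
Let $\Phi(\cQ)$ be the maximum of $\E[d_e(U,V)]$ under $\cQ\,\cQ_{V_1|W_1W_2}\cQ_{V_2|W_2}$, over all $\cQ_{V_1|W_1W_2}$ that minimize $\E[d_1(U,V_1)]$ and all $\cQ_{V_2|W_2}$ that minimize $\E[d_2(U,V_2)]$. Let $\mathbb{Q}_0(R_1,R_2)$ be the set of $\cQ$ with $\cW_1=\cV_1$, $\cW_2=\cV_2$ and
\begin{equation}\label{eq:rates}
I(U;W_2)\le R_2,\qquad I(U;W_1,W_2)\le R_1+R_2 .
\end{equation}
The single-letter value is
\[
D_e^\star(R_1,R_2)=\inf_{\cQ\in\mathbb{Q}_0(R_1,R_2)}\Phi(\cQ).
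\]
\end{definition}

A \emph{rule} is a pair $f=(f_1,f_2)$ of maps $f_1:\cW_1\times\cW_2\to\cV_1$ and $f_2:\cW_2\to\cV_2$. We also write $f_2(w)$ for $f_2(w_2)$. The rule is \emph{optimal for $\cQ$} if each $f_i$ minimizes $\E_{\cQ}[d_i(U,f_i(W))]$. The minimizing kernels of a decoder are the mixtures of its minimizing maps, and $\E[d_e(U,V)]$ is linear in each kernel. Therefore
\begin{equation}\label{eq:pure}
\Phi(\cQ)=\max_{f\text{ optimal for }\cQ}\E_{\cQ}\big[d_e(U,f(W))\big].
\end{equation}

\begin{theorem}\label{thm:main}
For all $R_1,R_2\ge0$ and all $n\ge1$,
\begin{equation}\label{eq:converse}
D_e^n(R_1,R_2)\ge D_e^\star(R_1,R_2).
\end{equation}
If $R_1>0$, or if $R_1=R_2=0$, then also
\begin{equation}\label{eq:direct}
\forall\varepsilon>0,\ \exists\hat n,\ \forall n\ge\hat n,\qquad D_e^n(R_1,R_2)\le D_e^\star(R_1,R_2)+\varepsilon,
\end{equation}
and hence $\lim_n D_e^n(R_1,R_2)=\inf_n D_e^n(R_1,R_2)=D_e^\star(R_1,R_2)$.
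\end{theorem}

This is \cite[Theorem~1]{BL}, except that \eqref{eq:direct} is asserted there for $R_1=0<R_2$ too. That case has to be excluded.

\begin{remark}\label{rem:counter}
Let $U$ be a uniform bit, let $d_1$ and $d_2$ be the binary Hamming distortion, and let $d_e(u,v)=d_1(u,v_1)-d_2(u,v_2)$. At $(R_1,R_2)=(0,1)$ the two decoders face the same decision problem, so $D_e^n(0,1)=0$ for every $n$. But $W_1=U$ with $W_2$ constant satisfies \eqref{eq:rates}, so $D_e^\star(0,1)\le-1/2$.
\end{remark}

\begin{theorem}\label{thm:zero}
Let $R_1=0<R_2$. Then \eqref{eq:converse} and \eqref{eq:direct} hold with $D_e^\star(0,R_2)$ replaced by
\[
D_e^\circ(R_2)=\inf\big\{\Phi(\cQ):\ |\cW_1|=1,\ \cW_2=\cV_1\times\cV_2,\ I(U;W_2)\le R_2\big\}.
\]
\end{theorem}

The discussion of special cases in \cite[Sec.~V-C]{BL} anticipates Theorem~\ref{thm:zero}. It drops $W_1$ when $R_1=0$, although \eqref{eq:rates} does not force this. The alphabet of $W_2$ must then be enlarged, since it has to serve $\cD_1$ even when $|\cV_2|=1$.

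\section{Converse Proof of Theorem \ref{thm:main}}\label{sec:converse}

Fix $n$ and $\sigma$. Since $d_i^n(\sigma,\cdot)$ is linear, there are deterministic best responses $\tau_1,\tau_2$. Call their outputs $W_1^n,W_2^n$, and let $\cQ$ be the distribution of $(U_T,W_{1,T},W_{2,T})$.

If a sequence $X^n$ takes at most $2^{nR}$ values, then
\begin{equation}\label{eq:single}
nR\ge I(U^n;X^n)\ge nH(U)-\sum_{t=1}^nH(U_t|X_t)\ge nI(U_T;X_T),
\end{equation}
because the source is i.i.d.\ and conditioning reduces entropy. Here $W_2^n$ is a function of $M_2$, and $W^n=(W_1^n,W_2^n)$ is a function of $M$. Applying \eqref{eq:single} to both gives $\cQ\in\mathbb{Q}_0(R_1,R_2)$.

Let $f$ attain the maximum in \eqref{eq:pure}. Decoder $\cD_1$ can compute $W^n$ and decoder $\cD_2$ can compute $W_2^n$, so playing $f_i(W_t)$ at each stage $t$ is a strategy $\tau_i'$ of $\cD_i$. As $f$ is optimal for $\cQ$,
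\[
d_i^n(\sigma,\tau_i')=\E_{\cQ}\big[d_i(U,f_i(W))\big]\le\E_{\cQ}\big[d_i(U,W_i)\big]=d_i^n(\sigma,\tau_i).
\]
Thus $\tau_i'\in BR_i(\sigma)$. Moreover $d_e^n(\sigma,\tau_1',\tau_2')=\Phi(\cQ)\ge D_e^\star(R_1,R_2)$, which proves \eqref{eq:converse}. \qed

\section{Achievability Proof of Theorem \ref{thm:main}}

For $R_1>0$, inequality \eqref{eq:direct} follows from the next statement by taking the infimum over $\mathbb{Q}_0(R_1,R_2)$.

\begin{proposition}\label{prop}
Let $R_1+R_2>0$, and let $\bQ$ have first marginal $\cP_U$ and satisfy \eqref{eq:rates}, on any finite alphabets $\cW_1,\cW_2$. If $R_1>0$ or $|\cW_1|=1$, then $\limsup_n D_e^n(R_1,R_2)\le\Phi(\bQ)$.
\end{proposition}

We prove it in Sections~\ref{sec:alt} and~\ref{sec:scheme}. Section~\ref{sec:special} completes the case $R_1=0$.

\subsection{Alternative Formulation}\label{sec:alt}

Fix a rule $a$ that is optimal for $\bQ$. For $\lambda>0$, define the penalized distortion and its maximum over \emph{all} rules:
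\begin{align}
g(u,w,v)&=d_e(u,v)-\lambda\sum_{i=1}^2\big[d_i(u,v_i)-d_i(u,a_i(w))\big],\label{eq:g}\\
G(\cQ)&=\max_f\ \E_{\cQ}\big[g(U,W,f(W))\big].\label{eq:G}
\end{align}

\begin{lemma}\label{lem:penalty}
If $\lambda$ is large enough, then $G(\bQ)=\Phi(\bQ)$.
\end{lemma}

\begin{proof}
Under $\bQ$ and a rule $f$, the sum in \eqref{eq:g} has mean zero if $f$ is optimal, and positive mean otherwise. There are finitely many rules, so for large $\lambda$ only optimal ones attain the maximum in \eqref{eq:G}. Now use \eqref{eq:pure}.
\end{proof}

Fix such a $\lambda$. For $\theta\in(0,1)$, we code with the distribution
\[
\cQ=(1-\theta)\,\bQ+\theta\,\cP_U\times\bQ_W .
\]
Mutual information is convex in the channel, so both informations in \eqref{eq:rates} are at most $1-\theta$ times their values under $\bQ$. Hence, under $\cQ$,
\begin{equation}\label{eq:strict}
I(U;W)<R_1+R_2,\qquad\text{and}\qquad I(U;W_2)<R_2\ \text{ or }\ I(U;W_2)=0 .
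\end{equation}

\subsection{Achievability Scheme}\label{sec:scheme}

\subsubsection{Codebook and encoding strategy}
For all $m_2$ and $t$, draw the letters $W_{2,t}(m_2)$ independently from $\cQ_{W_2}$. Given these, for all $m=(m_1,m_2)$ and $t$, draw the letters $W_{1,t}(m)$ independently from $\cQ_{W_1|W_2}(\cdot|W_{2,t}(m_2))$. Write $W_t(m)=(W_{1,t}(m),W_{2,t}(m_2))$, and let $\cC$ be the codebook. Only symbols $w$ with $\cQ(w)>0$ occur in it.

Each codebook defines an \emph{ideal} distribution, in which a uniform message generates the source:
\[
\tP(u^n,m)=\frac1{N_1N_2}\prod_{t=1}^n\cQ\big(u_t\,|\,W_t(m)\big).
\]
The encoder uses $\sigma(m|u^n)=\tP(m|u^n)$, chosen arbitrarily when $\tP(u^n)=0$. For any $\tau_1,\tau_2$, the distribution $\tP(u^n,m)\tau_1(v_1^n|m)\tau_2(v_2^n|m_2)$ is \eqref{eq:law} with $\cP_U^n(u^n)$ replaced by $\tP(u^n)$. We write $\widetilde\E$ for its expectation. Its $\ell_1$ distance from \eqref{eq:law} is
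\begin{equation}\label{eq:delta}
\delta_n=\sum_{u^n}\big|\tP(u^n)-\cP_U^n(u^n)\big|.
\end{equation}

\subsubsection{Control of the source distribution}
This distance vanishes on average over the codebook.

\begin{lemma}\label{lem:cover}
$\E_{\cC}[\delta_n]\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Draw $\cC$, then draw $(U^n,M)$ from $\tP$, and set
\begin{equation}\label{eq:L}
L=\frac{\tP(U^n)}{\cP_U^n(U^n)}=\frac1{N_1N_2}\sum_m\prod_{t=1}^n\frac{\cQ(U_t|W_t(m))}{\cP_U(U_t)} .
\end{equation}
For distributions $p,q$, the factorization $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$ and the Cauchy--Schwarz inequality give $(\sum|p-q|)^2\le8(1-\sum\sqrt{pq})$. Therefore
\begin{equation}\label{eq:fid}
\E_{\cC}[\delta_n^2]\le8\big(1-\E[L^{-1/2}]\big).
\end{equation}
Condition on $S=(M,W^n(M),U^n)$, which determines
\[
A=\prod_{t=1}^n\frac{\cQ(U_t|W_t(M))}{\cP_U(U_t)},\qquad
A_2=\prod_{t=1}^n\frac{\cQ(U_t|W_{2,t}(M_2))}{\cP_U(U_t)} .
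\]
The message $M$ is independent of $\cC$, and $U^n$ depends on $(\cC,M)$ only through $W^n(M)$. So, given $S$, the other letters of the codebook are still distributed as in its construction. The term of the sum in \eqref{eq:L} indexed by $m$ thus has conditional mean $1$ if $m_2\ne M_2$, has conditional mean $A_2$ if $m_2=M_2$ and $m_1\ne M_1$, and equals $A$ if $m=M$. Hence
\[
\E[L|S]\le B_n:=1+\frac{A_2-1}{N_2}+\frac{A}{N_1N_2}.
\]
The pairs $(U_t,W_t(M))$ are i.i.d.\ with distribution $\cQ$. By the law of large numbers, $\frac1n\log A\to I(U;W)$ and $\frac1n\log A_2\to I(U;W_2)$ in probability. Also $A_2=1$ if $I(U;W_2)=0$. So \eqref{eq:strict} gives $B_n\to1$ in probability. Since $x^{-1/2}$ is convex and decreasing, Jensen's inequality gives, for every $\eta>0$,
\[
\E[L^{-1/2}]\ge\E[B_n^{-1/2}]\ge(1+\eta)^{-1/2}\,\mathbb{P}\{B_n\le1+\eta\}\longrightarrow(1+\eta)^{-1/2}.
\]
By \eqref{eq:fid}, $\E_{\cC}[\delta_n^2]\to0$, and the lemma follows.
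\end{proof}

\subsubsection{Control of the penalized distortion}
Under the ideal distribution, we let both decoders maximize $g$. Put
\begin{align}
h(w,v_2)&=\max_{v_1}\sum_u\cQ(u|w)\,g(u,w,v_1,v_2),\nonumber\\
\Gamma_n&=\frac1{nN_2}\sum_{t,m_2}\ \max_{v_2}\ \frac1{N_1}\sum_{m_1}h\big(W_t(m_1,m_2),v_2\big).\label{eq:Gamma}
\end{align}
Maximizing in \eqref{eq:G} first over $f_1$ and then over $f_2$ gives the parallel expression
\begin{equation}\label{eq:G2}
G(\cQ)=\sum_{w_2}\cQ(w_2)\ \max_{v_2}\ \sum_{w_1}\cQ(w_1|w_2)\,h(w,v_2).
\end{equation}

\begin{lemma}\label{lem:value}
For every codebook and all $\tau_1,\tau_2$, we have $\widetilde\E[g(U_T,W_T(M),V_T)]\le\Gamma_n$. Moreover $\E_{\cC}[\Gamma_n]\to G(\cQ)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Under the ideal distribution and given $M=m$, the letter $U_t$ has distribution $\cQ(\cdot|W_t(m))$ and is independent of $V_t$. The expectation is therefore at most $\widetilde\E[h(W_T(M),V_{2,T})]$. The pair $(T,M_2)$ is uniform, and $M_1$ is uniform and independent of $(T,M_2,V_{2,T})$. This gives the bound $\Gamma_n$.

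The $nN_2$ maxima in \eqref{eq:Gamma} are identically distributed, so consider one of them. Given $W_{2,t}(m_2)=w_2$, and for each $v_2$, its inner average is that of $N_1$ bounded i.i.d.\ variables whose distribution does not depend on $n$. Their mean is the inner sum in \eqref{eq:G2}. If $|\cW_1|=1$, the average equals this mean. If $R_1>0$, then $N_1\to\infty$ and the average tends to this mean in probability. There are finitely many $v_2$ and $w_2$, so bounded convergence finishes the proof.
\end{proof}

\subsubsection{Conclusion}
Fix a codebook, its encoder $\sigma$, and any $\tau_i\in BR_i(\sigma)$. Decoder $\cD_i$ could play $a_i(W_t(M))$ at each stage $t$; for $\cD_2$ this requires only $M_2$. A best response does at least as well, so the sum in \eqref{eq:g}, evaluated at $(U_T,W_T(M),V_T)$, has nonpositive mean under \eqref{eq:law}. With \eqref{eq:delta} and Lemma~\ref{lem:value}, we get
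\[
d_e^n(\sigma,\tau_1,\tau_2)\le\E\big[g(U_T,W_T(M),V_T)\big]\le\Gamma_n+\delta_n\max|g| .
\]
Thus $D_e^n(R_1,R_2)\le\Gamma_n+\delta_n\max|g|$ for every codebook. Averaging over $\cC$ and using Lemmas~\ref{lem:cover} and~\ref{lem:value},
\[
\limsup_{n\to\infty}D_e^n(R_1,R_2)\le G(\cQ).
\]
The function $G$ is continuous, being a maximum of finitely many linear functions. As $\theta\to0$, the right side therefore tends to $G(\bQ)$, which is $\Phi(\bQ)$ by Lemma~\ref{lem:penalty}. This proves Proposition~\ref{prop}. \qed

\subsection{Special Cases}\label{sec:special}

\subsubsection{$R_1=R_2=0$}
Let $\cV_i^\star$ be the set of actions $v_i$ that minimize $\E[d_i(U,v_i)]$, and let $c$ be the maximum of $\E[d_e(U,v)]$ over $v\in\cV_1^\star\times\cV_2^\star$. The messages are constant, so best responses choose actions in $\cV_1^\star\times\cV_2^\star$ independently of the source. Hence $D_e^n(0,0)\le c$. Under any $\cQ\in\mathbb{Q}_0(0,0)$, the pair $W$ is independent of $U$, so every constant rule with value in $\cV_1^\star\times\cV_2^\star$ is optimal. Hence $\Phi(\cQ)\ge c$. This gives \eqref{eq:direct} and completes the proof of Theorem~\ref{thm:main}. \qed

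\subsubsection{$R_1=0<R_2$}
The upper bound in Theorem~\ref{thm:zero} is Proposition~\ref{prop} with $|\cW_1|=1$. For the lower bound, fix $\sigma$ and deterministic best responses $\tau_1,\tau_2$. Their outputs $V_1^n,V_2^n$ are now both functions of $M_2$. Let $\cQ$ be the distribution of $(U_T,W_1,W_2)$, with $W_1$ constant and $W_2=(V_{1,T},V_{2,T})$. By \eqref{eq:single}, $I(U;W_2)\le R_2$.

Let $f$ attain the maximum in \eqref{eq:pure}. Each decoder $\cD_i$ can play $f_i(V_{1,t},V_{2,t})$ at every stage. This is a best response, because $f_i$ does at least as well as the $i$-th coordinate map, which reproduces $\tau_i$. The encoder's distortion is then $\Phi(\cQ)\ge D_e^\circ(R_2)$, which proves Theorem~\ref{thm:zero}. \qed

\end{document}
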